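# A Sharp Time–Sample Tradeoff for Robust Regression up to Breakdown Point 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Ng and Hu proved that their CORALS algorithm converges linearly under a Gaussian design when an adaptive adversary corrupts up to 1% of the responses. We prove linear convergence for every corruption fraction $\alpha<1/2$ and every sample size $n\ge Cd$, with an explicit tradeoff between samples and time. A one-dimensional moment problem assigns to $\alpha$ an order $m\le 9$. For each level $\ell\le d/C$, our algorithm uses $O(d\,(d/\ell)^{m/2-1})$ samples, with no logarithmic factor, and time $\mathrm{poly}(n)\,(d/\ell)^{O(\ell)}$ per iteration. Every fraction below $1/2$ is therefore handled in time $2^{\varepsilon d}$ from $O_{\alpha,\varepsilon}(d)$ samples, and in subexponential time from any superlinear number. When $m\ge3$, and apart from finitely many values of $\alpha$, polynomial tests of degree $\ell$ need the same number of samples up to a constant factor.

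## 1 Introduction

A few corrupted responses can move a least-squares fit arbitrarily far. Given covariates $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and responses $y\in\mathbb R^n$, of which a fraction $\alpha$ is corrupted, robust least-squares regression asks for

$$\min_{w\in\mathbb R^d,\ |S|\ge(1-\alpha)n}\ \sum_{i\in S}(y_i-x_i^Tw)^2 .$$

This problem is hard in the worst case. Algorithms are therefore compared on random designs by their breakdown point, the largest $\alpha$ that they tolerate.

Under an oblivious adversarial attack, the corruptions are chosen without looking at the data, and the breakdown point can approach 1 [2]. Under an adaptive adversarial attack (AAA), the adversary sees all the data, and no estimator can pass $1/2$. We study AAAs.

For AAAs, hard thresholding was shown to tolerate a fraction $1/65$ [3]. Fan, Ng and Hu [1] combined it with a prior that is recentered at every iteration. Their main result (Theorems 3 and 4 there) is linear convergence to error $O(\sigma)$ with breakdown point 1%, under two further assumptions on the iterates and the corruptions. $L_1$ regression tolerates a fraction $0.239$ with $O(d)$ samples, and no more [4, 5].

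Two routes to $1/2$ are known. Least median of squares [6] needs only $O(d)$ samples, but takes exponential time. List-decoding algorithms [7, 8, 9], followed by a selection step, take polynomial time but need $d^{C}$ samples for a large unspecified $C$. Recent work treats the attainable error under response corruption [10] and small fractions of corrupted covariates [11]. We know of no published $2^{o(d)}$-time algorithm for $\alpha$ near $1/2$ when, for example, $n=d^2$.

| Method | Breakdown point | Samples | Time |
|---|---|---|---|
| CORALS [1] | 0.01 | $n\gg d$ | polynomial |
| $L_1$ regression [4, 5] | 0.239 | $O(d)$ | polynomial |
| Least median of squares [6] | 1/2 | $O(d)$ | $2^{O(d)}$ |
| List decoding [9] | 1/2 | $d^{C}$ | polynomial |
| This paper | 1/2 | any $n\ge Cd$ | $\mathrm{poly}(n)\exp\big(O(d\,(d/n)^{2/7}\log\frac nd)\big)$ |

In this paper, we fill the range between the two routes. We keep the iterative local search of [1], but learn the covariance of the prior from higher moments of the data.

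Several ideas come from earlier work.

- Conditional Hermite moments underlie the generative exponent of Damian et al. [12], whose low-degree calculation we follow. They also underlie the robust learners of [13].
- Selecting a pseudo-expectation of minimum norm comes from [7, 8].
- Subexponential tradeoffs are known for tensor PCA [14, 15, 16], where Kothari and Xu [17] removed logarithmic factors. From this literature we take the use of symmetric tensors and the Cauchy–Schwarz step for odd orders.
- The closest tradeoff for a problem with sparse errors is that of Guruswami, Hsieh and Raghavendra [18], for planted sparse vectors.

Our setting has two additional difficulties. The adversary selects which samples enter each moment tensor. Moreover, when $n\ll d^{m/2}$, a single sample already outweighs the signal in that tensor.

**Contribution:** We give an algorithm, REEF, that converges linearly to error $O(\sigma)$ for every $\alpha<1/2$, over the whole range of sample sizes. It does not need the two further assumptions of [1], and it allows adversarial dense noise and an unknown design covariance. Its sample size matches a low-degree lower bound up to a constant factor at every level $\ell$. The main technical step is a uniform bound, free of logarithms, for damped moment features over all pseudo-expectations.

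**Paper Organization:** Section 2 gives the model and two definitions. Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

The columns of $X$ are independent $\mathcal N(0,I_d)$ vectors, and

$$y=X^Tw^*+b^*+\epsilon,\qquad \|b^*\|_0\le\alpha n,\qquad \sigma:=\|\epsilon\|_1/n .$$

The vectors $w^*$, $b^*$ and $\epsilon$ may depend arbitrarily on $X$. They are fixed before the algorithm draws its own random numbers, and $\sigma$ is unknown. For the Gaussian noise of [1], $\sigma$ is at most the standard deviation with probability $1-e^{-\Omega(n)}$.

Write $r_i(w)=y_i-x_i^Tw$, and let $\mathrm{med}(w)$ be the $\lceil n/2\rceil$-th smallest of the $|r_i(w)|$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $\mathrm{He}_j$ for the monic Hermite polynomials, $h_j=\mathrm{He}_j/\sqrt{j!}$, and $\varphi$ for the standard normal density.

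**Definition 1 (Moment Thresholds).** A pair $(Z,R)$ of real random variables *hides $m$ moments* if $Z\sim\mathcal N(0,1)$ and $\mathbb E[h_j(Z)\mid R]=0$ for $1\le j\le m$. Let $\alpha_m$ be the infimum of $\Pr(Z\ne R)$ over all such pairs.

Here $Z$ stands for a normalized clean residual and $R$ for its corrupted value. The sequence $\alpha_m$ is nondecreasing.

Throughout, we fix an order $m\ge2$ and an integer level $1\le\ell\le d$, and put $\kappa=d/\ell$. Polynomials in $v\in\mathbb R^d$ are regarded as functions on the unit sphere.

**Definition 2 (Pseudo-expectation).** A pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $8m\ell$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le4m\ell$. We write $\|f\|_*=\sup_{\tilde{\mathbb E}}|\tilde{\mathbb E}f|$.

Evaluation at a unit vector is a pseudo-expectation. Every pseudo-expectation satisfies the Cauchy–Schwarz inequality. Together they form a compact convex set, described by a semidefinite program of size $(e\kappa)^{O(m\ell)}$. As is customary, we count real arithmetic operations and treat such programs as solvable in time polynomial in their size.

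The letter $C$ denotes constants that depend only on $m$ and $\alpha$.

## 3 Methodology

Section 3.1 constructs the features. Section 3.2 uses them to find search directions, and Section 3.3 gives the full algorithm.

### 3.1 Split Covariates and Damped Features

Draw independent $\xi_{ik}\sim\mathcal N(0,I_d)$ for $i\le n$ and $k\le m$, and set

$$g_{ik}=\frac{x_i}{\sqrt m}+\xi_{ik}-\frac1m\sum_{k'=1}^m\xi_{ik'} .$$

This is the standard device of Gaussian cloning. Computing covariances shows that the $g_{ik}$ are independent $\mathcal N(0,I_d)$ vectors, and $x_i=m^{-1/2}\sum_kg_{ik}$. For a unit vector $v$ and $j\le m$, Gaussian integration by parts gives

$$\mathbb E\Big[\prod_{k\le j}\langle g_{ik},v\rangle\ \Big|\ x_i\Big]=m^{-j/2}\,\mathrm{He}_j(\langle x_i,v\rangle).\tag{1}$$

The product in (1) can be of order $d^{j/2}$ when $v$ is aligned with one sample. We therefore damp each factor. Define

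$$p(z)=z\Big(1-\frac{z^2}{8d}\Big)^{\ell},\qquad \omega(g)=\mathbf 1\{\|g\|^2\le4d\}\,p(\langle g,v\rangle),\qquad \phi_{ij}=\prod_{k\le j}\omega(g_{ik}).$$

Both $\omega(g)$ and $\phi_{ij}$ are polynomials in $v$, and $\deg\phi_{ij}\le3m\ell$. The features $\phi_{ij}$ are computed once and reused.

### 3.2 Learning the Prior Covariance

The prior in CORALS has a fixed covariance. We replace it by a matrix $M$ fitted to the thresholded residuals. The parameters $c$, $\beta$ and $J$ below depend only on $m$ and $\alpha$, and are fixed in Appendix C.

> **Algorithm 1. TIDE: Thresholded Identification of DirEctions**
>
> **Input:** a point $w$.
>
> For every set $S=\{i:r_i(w)\le t\}$ with $t\in\mathbb R$, every $j\le m$ and both signs:
>
> 1. Minimize $\|\tilde{\mathbb E}vv^T\|_F$ subject to $\pm\frac1n\sum_{i\in S}\tilde{\mathbb E}\phi_{ij}\ge2c$.
> 2. If this is feasible, let $M=\tilde{\mathbb E}vv^T$ be the minimizer. Record $\pm e$ for each $e$ in an orthonormal eigenbasis of $M$.
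>
> **Output:** the at most $4mnd$ recorded unit vectors.

### 3.3 Robust Regression with Expanded Features

One direction returned by TIDE reduces the error by a small constant factor. The median residual is too coarse to detect so small a gain, so we take $J$ steps before selecting.

> **Algorithm 2. REEF: Robust rEgression with Expanded Features**
>
> **Input:** $X$, $y$ and any starting point $w^0$.
>
> For $t=0,1,2,\dots$:
>
> 1. Set $\mathcal W=\{w^t\}$.
> 2. Repeat $J$ times: add to $\mathcal W$ all points $w+\beta\,\mathrm{med}(w)\,e$ with $w\in\mathcal W$ and $e\in\mathrm{TIDE}(w)$.
> 3. Let $w^{t+1}$ minimize $\mathrm{med}$ over $\mathcal W$.

## 4 Theoretical Analysis

We first analyze the inner routine, then the outer iteration, and then the breakdown point. The first two theorems assume that

$$\alpha<\min\{\alpha_m,\tfrac12\},\qquad 1\le\ell\le\frac dC,\qquad n\ge C\Big(\frac d\ell\Big)^{m/2}\Big(\ell+\log\frac1\delta\Big),\tag{2}$$

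for a sufficiently large $C=C(m,\alpha)$.

**Theorem 1.** Under (2), the following holds with probability at least $1-\delta$. For every $w$ with $\|w-w^*\|>C\sigma$, some $e\in\mathrm{TIDE}(w)$ satisfies $\langle e,w^*-w\rangle\ge c^2\|w^*-w\|$.

**Theorem 2 (Main Theorem).** Under (2), with probability at least $1-\delta$, the iterates of REEF satisfy

$$\|w^t-w^*\|\le2^{-t}\|w^0-w^*\|+C\sigma$$

for every $w^0$ and every $t\ge0$. One iteration takes time $n^{C}(d/\ell)^{C\ell}$.

An error of order $\sigma$ is unavoidable, since the noise $\epsilon=X^Tu$ has the same effect as shifting $w^*$ by $u$.

**Theorem 3.** The thresholds satisfy $\ 1/4\le\alpha_2<0.318$, $\ \alpha_3>0.328$ and $\ \alpha_9\ge1/2$.

Take $m=9$, $\delta=e^{-\ell}$ and $\ell=\max\{5,\lceil d(2Cd/n)^{2/7}\rceil\}$ in Theorem 2. After enlarging $C$, this gives the following.

**Corollary 4.** For every $\alpha<1/2$ there is a $C$ such that, whenever $d\ge C$ and $n\ge Cd$, the error bound of Theorem 2 holds with probability $0.99$, and one iteration takes time

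$$n^{C}\exp\big(Cd\,(d/n)^{2/7}\log(n/d)\big).$$

For $n=d^{1+a}$ with $0<a<7/2$, the time is $\exp(\tilde O(d^{1-2a/7}))$. For any fixed $\varepsilon>0$, it is $O(2^{\varepsilon d})$ when $n$ is a large enough multiple of $d$, and it is polynomial when $n=\varepsilon d^{9/2}$.

**Unknown covariance.** Suppose that $x_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ unknown. Let the rows of $O$ be a uniformly random orthonormal basis of the row space of $X$, and let $G$ be an independent standard Gaussian $d\times n$ matrix. The row space is uniformly distributed, so $X'=(GG^T)^{1/2}O$ is a standard Gaussian matrix. Also $X'=AX$ for a known invertible $A$.

Run REEF on $(X',y)$ and multiply its iterates by $A^T$. The singular values of $X'$ and $\Sigma^{-1/2}X$ lie in $[\sqrt n/2,2\sqrt n]$ with probability $1-e^{-\Omega(n)}$. Hence Theorem 2 holds in the norm $\|\Sigma^{1/2}\cdot\|$, with its right side multiplied by a constant.

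We now turn to the lower bound. Let $\alpha_{m-1}<\alpha<1/2$, and fix a pair $(Z,R)$ that hides $m-1$ moments and has $\Pr(Z\ne R)<\alpha$. Consider two distributions.

- Under $\mathbb P$, the vector $w^*$ is uniform on the sphere, and each $y_i$ is drawn from the law of $R$ given $Z=x_i^Tw^*$. With probability $1-e^{-\Omega(n)}$, this is an instance of our model with $\sigma=0$.
- Under $\mathbb Q$, the $y_i$ are independent copies of $R$, independent of $X$.

**Theorem 5.** (a) If $n\ge Cd$, any estimator with error at most $0.01$ under $\mathbb P$ yields a test between $\mathbb P$ and $\mathbb Q$. Its error probability exceeds that of the estimator by at most $e^{-\Omega(n)}$.

(b) Let $\ell\le d\le n$, and suppose that $\varrho:=n/\big(d\,(d/\ell)^{m/2-1}\big)\le1/C$. Let $f(X,y)\in L^2(\mathbb Q)$ be a polynomial of degree at most $\ell$ in $X$, with arbitrary dependence on $y$. Then

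$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le C\varrho\,\mathrm{Var}_{\mathbb Q}f .$$

So for $\alpha_{m-1}<\alpha<\min\{\alpha_m,1/2\}$, the relaxation of degree $O(\ell)$ succeeds, and polynomials of degree $\ell$ fail, at sample sizes that differ by a constant factor. For example, $m=3$ on the interval $[0.318,0.328]$, where the critical degree is $\Theta(d^3/n^2)$ for $Cd\le n\le d^{3/2}$.

Theorem 5 is a bound in the low-degree model [19]. It is evidence that the running time is nearly optimal, and not an unconditional lower bound on time.

## 5 Conclusion

Learning the prior covariance from damped higher moments extends the convergence guarantee of [1] to every corruption fraction below $1/2$ and every sample size above $Cd$. The tradeoff between degree and sample size is sharp in the low-degree model.

The result is theoretical. The constants come from a compactness argument and the semidefinite programs are large, so we report no experiments. We have bounded the thresholds $\alpha_m$ without computing them. For $\alpha$ near $1/2$, the matching bounds hold with an order $m$ that we place only between 3 and 9. Extending the tradeoff to non-Gaussian designs is a natural next step.

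## Appendix A. Standard Inequalities

Below, $\varepsilon_i$ are independent random signs. For a function class $\mathcal F$ and samples $u_i$, let $\mathcal R(\mathcal F)=\mathbb E\sup_f|\frac1n\sum_i\varepsilon_if(u_i)|$.

**(F1)** [20, Theorems 3.6.1 and 5.1.1]. Let $W_1,\dots,W_n$ be independent symmetric $\nu\times\nu$ matrices, and let $\theta>0$.

- If $\mathbb Ee^{\theta W_i}\preceq e^{s}I$ for all $i$, then $\mathbb E\lambda_{\max}(\sum W_i)\le(ns+\log\nu)/\theta$.
- If $0\preceq W_i\preceq LI$ and $\mathbb EW_i\preceq VI$, then $\mathbb E\|\sum W_i\|\le\big((e^\theta-1)nV+L\log\nu\big)/\theta$.

**(F2)** [21, Theorem 4.4]. For any seminorm, fixed vectors $f_i$ and numbers $|t_i|\le1$, we have $\mathbb E\|\sum\varepsilon_it_if_i\|\le\mathbb E\|\sum\varepsilon_if_i\|$.

**(F3)** [22], with symmetrization and [21, Theorem 4.12]. Let the samples be i.i.d., with $|f|\le L$ and $\mathbb Ef^2\le4$ on $\mathcal F$. With probability $1-\delta$, every $f\in\mathcal F$ satisfies

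$$\frac1n\sum_i|f(u_i)|\le\mathbb E|f|+C\Big(\mathcal R(\mathcal F)+\sqrt{\tfrac{\log(1/\delta)}n}+\tfrac{L\log(1/\delta)}n\Big).$$

**(F4)** [23], with the Vapnik–Chervonenkis bound. Let $\mathcal F$ have $O(d)$ real parameters and satisfy $|f|\le L$. Suppose that "$f(u)>t$" is a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$ in the parameters. Then $\mathcal R(\mathcal F)\le CL\sqrt{d/n}$. For independent samples, not necessarily identically distributed, with probability $1-\delta$ all empirical means are within $CL\sqrt{(d+\log(1/\delta))/n}$ of their expectations.

## Appendix B. Uniform Guarantees for the Features

In this appendix, $a_i,a_i',g_i,g_i'$ denote independent $\mathcal N(0,I_d)$ vectors.

### B.1 Gaussian Sums with Matrix Coefficients

The first lemma uses the moment comparison method of [24, 25]. It shows that coefficient matrices of size $e^{O(d)}$ cost only a constant factor.

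**Lemma 6.** Let $H_i$ be fixed symmetric $\nu\times\nu$ matrices with $\log\nu\le Cd$, $\|H_i\|\le L$ and $\|\sum H_i^2\|\le\tau^2$. Let $\gamma_i$ be independent standard normal variables. Then:

(a) $\|\mathbb E(\sum\gamma_iH_i)^{2q}\|\le(2q-1)!!\,\tau^{2q}$ for every $q\ge1$;

(b) $\mathbb E\|\sum a_i\otimes H_i\|^2\le Cd\tau^2$;

(c) $\mathbb E\|\sum a_ia_i'^T\otimes H_i\|\le C(\tau\sqrt d+Ld)$.

*Proof.* Let $\pi$ be a partition of $\{1,\dots,2q\}$ without singletons. Let $H_\pi$ be the sum of $H_{i_1}\cdots H_{i_{2q}}$ over all index sequences that are constant on each block. We claim that

$$\|H_\pi\|\le\tau^{2|\pi|}L^{2q-2|\pi|}.\tag{3}$$

Give each block its own auxiliary space with orthonormal basis $(e_i)$, and read the product from right to left. At the first position of a block, apply $\xi\mapsto\sum_iH_i\xi\otimes e_i$. At its intermediate positions, apply $\xi\otimes e_i\mapsto H_i\xi\otimes e_i$. At its last position, apply $\xi\otimes e_i\mapsto H_i\xi$. These maps have norms at most $\tau$, $L$ and $\tau$, and their composition is $H_\pi$. This proves (3).

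Part (a) follows from Wick's formula and (3) for pairings.

For (b), let $S=\sum a_i\otimes H_i$. Wick's formula gives $\mathbb E\,\mathrm{tr}(S^TS)^d=\sum_\pi c_\pi\mathrm{tr}H_\pi$, summed over pairings, where the $c_\pi\ge0$ depend only on $d$. The case of a single scalar coefficient shows that $\sum c_\pi=\mathbb E\|a_1\|^{2d}\le(3d)^d$. Hence $\mathbb E\|S\|^2\le3d\tau^2\nu^{1/d}$.

For (c), let $S=\sum a_ia_i'^T\otimes H_i$. Wick's formula, applied to both Gaussian families, gives $\mathbb E\,\mathrm{tr}(SS^T)^d=\sum_\pi c'_\pi\mathrm{tr}H_\pi$. Here $\pi$ ranges over joins of two pairings, and the $c'_\pi\ge0$ depend only on $d$. Put $n'=\max\{d,\lceil\tau^2/L^2\rceil\}$ and $S_0=\sum_{i\le n'}a_ia_i'^T$. By (3),

$$\mathbb E\,\mathrm{tr}(SS^T)^d\le\nu L^{2d}\sum_\pi c'_\pi\,n'^{|\pi|}=\nu L^{2d}\,\mathbb E\,\mathrm{tr}(S_0S_0^T)^d .$$

Write $S_0=GG'^T$ with independent Gaussian $d\times n'$ matrices. The restriction of $G$ to the row space of $G'$ is a Gaussian $d\times d$ matrix $G''$, independent of $G'$, and $\|S_0\|\le\|G''\|\|G'\|$. Standard bounds on Gaussian matrices give $(\mathbb E\|S_0\|^{2d})^{1/2d}\le C\sqrt{dn'}$. Since $(\nu d)^{1/2d}\le C$, we obtain $\mathbb E\|S\|\le CL\sqrt{dn'}\le C(\tau\sqrt d+Ld)$. ∎

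### B.2 Matrix Representations

A *frame* is a vector $u(v)$ of polynomials of degree at most $4m\ell$ with $\|u(v)\|=1$ on the sphere. A matrix $A$ *represents* $f$ if $f=\langle u,Au'\rangle$ for frames $u,u'$. In that case $\|f\|_*\le\|A\|$, by Cauchy–Schwarz.

Products of polynomials are represented by tensor products. Any representation can be made symmetric by passing to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ and the frame $(u,u')/\sqrt2$.

All frames below are built in this way from $v$, $v^{\otimes\ell}$ and $v^{\otimes(\ell+1)}$, viewed as symmetric tensors. They do not depend on the data, and they have degree at most $2m(\ell+1)\le4m\ell$. Symmetric tensors of order $\ell+1$ form a space of dimension $\binom{d+\ell}{\ell+1}\le(2e\kappa)^{2\ell}$. Hence every matrix size $\nu$ below satisfies

$$\log\nu\le C\ell\log(e\kappa)\le Cd.\tag{4}$$

Define $\omega^\flat(g)=\mathbf 1\{\|g\|^2\le8d\}\,p'(\langle g,v\rangle)$.

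**Lemma 7.** (a) The polynomial $\omega(g)$ is represented by a matrix $B_g$ with $\|B_g\|^2\le8\kappa$ and $\mathbb EB_g^TB_g\preceq I$. The polynomial $\omega^\flat(g)$ is represented by a symmetric matrix of norm at most 2.

(b) Let $f$ be a product of $2s$ factors $\omega$ and at most one factor $\omega^\flat$, with independent Gaussian arguments. Then $f$ has a symmetric representation $A$ with $\|A\|\le C\kappa^s$ and $\mathbb EA^2\preceq C\kappa^sI$. It also has a representation $D$ with $\|D\|^2\le C\kappa^{2s}$ and $\mathbb ED^TD\preceq4I$.

*Proof.* (a) Use the zero matrix when the indicator vanishes. Otherwise put $Q=I-gg^T/(8d)$, so that $0\preceq Q\preceq I$. Let $B_g$ be $g^T\otimes Q^{\otimes\ell}$, restricted to symmetric tensors. Then $\omega(g)=\langle v^{\otimes\ell},B_gv^{\otimes(\ell+1)}\rangle$. For a symmetric tensor $T$,

$$\|B_gT\|^2\le8d\,\big\langle T,\big((I-Q)\otimes Q^{\otimes\ell}\big)T\big\rangle\le\frac{8d}{\ell+1}\|T\|^2 .$$

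For the last step, note that the $\ell+1$ placements of the factor $I-Q$ give the same value. They are distinct terms in the expansion of $((I-Q)+Q)^{\otimes(\ell+1)}=I$, whose terms are all positive semidefinite.

Also $\|B_gT\|^2\le\langle T,(gg^T\otimes I)T\rangle$, which has expectation $\|T\|^2$.

Finally, $p'(\langle g,v\rangle)$ is represented in the frame $v^{\otimes\ell}$ by $Q^{\otimes\ell}-2P$, where $P$ is the sum of the $\ell$ placements of $(I-Q)\otimes Q^{\otimes(\ell-1)}$. Both $Q^{\otimes\ell}$ and $P$ lie between $0$ and $I$.

(b) For $D$, take the tensor product of the matrices from (a). For $A$, transpose $s$ of the $2s$ matrices $B_g$, take the tensor product, and make it symmetric. Each diagonal block of $A^2$ then has $s$ factors $B_g^TB_g$, of expectation at most $I$, and $s$ factors $B_gB_g^T\preceq8\kappa I$. ∎

The next lemma makes a damped factor linear in a fresh Gaussian vector, using the rotation argument of Maurey and Pisier [26]. Write $\bar a=a\,\mathbf 1\{\|a\|^2\le8d\}$.

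**Lemma 8.** (a) For fixed polynomials $F_i$,

$$\mathbb E\Big\|\sum\omega(g_i)F_i\Big\|_*\le3\,\mathbb E\Big\|\sum\langle\bar a_i,v\rangle\,\omega^\flat(g_i)F_i\Big\|_*\le3\,\mathbb E\Big\|\sum\langle a_i,v\rangle\,\omega^\flat(g_i)F_i\Big\|_* .$$

(b) Let $F_1,\dots,F_n$ be represented in a common frame by independent symmetric matrices $H_i$, which are independent of all $g_i,g_i'$. Suppose that $\|H_i\|\le L$ and $\mathbb EH_i^2\preceq VI$. Then

$$\mathbb E\Big\|\sum\omega(g_i)\,\omega(g_i')F_i\Big\|_*\le C\big(\sqrt{dnV}+dL\big).$$

*Proof.* (a) Since $\omega$ is odd in $g$, we may insert signs $\varepsilon_i$. Let $I_i$ be the indicator that both $\|g_i\|^2$ and $\|g_i'\|^2$ are at most $4d$. Let $p_0=\Pr(\|g_i\|^2\le4d)\ge3/4$. As $p$ is odd,

$$p_0\,\omega(g_i)=\mathbb E_{g_i'}\big[I_i\big(p(\langle g_i,v\rangle)-p(\langle g_i',v\rangle)\big)\big].$$

Put $g_i^\theta=g_i\sin\theta+g_i'\cos\theta$ and $a_i^\theta=g_i\cos\theta-g_i'\sin\theta$. When $I_i=1$, we have $\|g_i^\theta\|^2+\|a_i^\theta\|^2\le8d$. The expression in square brackets therefore equals

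$$\int_0^{\pi/2}I_i\,\langle\bar a_i^\theta,v\rangle\,\omega^\flat(g_i^\theta)\,d\theta .$$

Apply Jensen's inequality, and remove the $I_i$ by (F2). For each $\theta$, the vectors $g_i^\theta$ and $a_i^\theta$ are independent standard Gaussians. This gives the first inequality, since $\frac43\cdot\frac\pi2<3$. The second follows from the symmetry of $a_i$ and (F2).

(b) Apply (a) twice, conditionally on the other variables. Absorb the two factors $\omega^\flat$ into $H_i$, which changes $L$ and $V$ by constant factors. The resulting polynomial is represented by $\sum a_ia_i'^T\otimes H_i$. By (F1) and (4), $\mathbb E\|\sum H_i^2\|\le C(nV+L^2d)$. Now use Lemma 6(c). ∎

### B.3 The Uniform Bound

**Proposition 9.** Let $N=d\kappa^{m/2-1}$. If $n\ge N$ and $1\le j\le m$, then

$$\mathbb E\Big\|\sum_i\varepsilon_i\phi_{ij}\Big\|_*\le C\sqrt{nN}.$$

*Proof.* The $\phi_{ij}$ are symmetrically distributed, so the signs may be dropped.

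For $j=1$, Lemmas 8(a), 7(a) and 6(b) give the bound $C\sqrt{dn}$.

For $j=2s+2$, apply Lemma 8(b) with $L=V=C\kappa^s$, as allowed by Lemma 7(b). This suffices because $d\kappa^s\le N\le n$.

Now let $j=2s+1\ge3$. Put $U=\kappa^s$, so that

$$d\sqrt\kappa\le U\sqrt{d\ell}=U\ell\sqrt\kappa=d\kappa^{j/2-1}\le N\le n.\tag{5}$$

By Lemma 8(a), it suffices to treat $\sum_i\langle\bar a_i,v\rangle f_i$, where the $f_i$ are independent products as in Lemma 7(b). Let $A_i$ and $D_i$ be their two representations. Cauchy–Schwarz and $\|v\|=1$ give

$$\Big\|\sum_i\langle\bar a_i,v\rangle f_i\Big\|_*^2\le\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\Big\|\sum_if_i\bar a_i\Big\|^2\le8d\,\Big\|\sum_if_i^2\Big\|_*+\Big\|\sum_{i\ne i'}\langle\bar a_i,\bar a_{i'}\rangle f_if_{i'}\Big\|_* .\tag{6}$$

We show that each term on the right has expectation at most $CnN$.

*Diagonal term.* If $f_i=\langle u,D_iu'\rangle$, Lagrange's identity shows that $\|D_iu'\|^2-f_i^2$ is a sum of squares. Hence $\|\sum f_i^2\|_*\le\|\sum D_i^TD_i\|$. Apply (F1) with $\theta=\frac12\log(e\kappa)$, which cancels the logarithm in (4). The expectation is at most $C(n\sqrt\kappa+U^2\ell)$. After multiplication by $8d$, this is at most $CnN$ by (5).

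*Off-diagonal term.* The sum over $i\ne i'$ is four times the average, over a uniformly random set $I\subseteq[n]$, of the sum over $i\in I$ and $i'\notin I$. So fix $I$. By symmetry and (F2), applied to each side in turn, we may replace every $\bar a_i$ by $a_i$.

For $t\le d$, let $Y_t=\sum_{i\notin I}a_{it}A_i$, where $a_{it}$ is a coordinate of $a_i$. Put

$$\lambda^2=\Big\|\sum_tY_t^2\Big\|=\Big\|\sum_{i\notin I}a_i\otimes A_i\Big\|^2 .$$

Lemma 6(b), (F1), (4) and (5) give

$$\mathbb E\lambda^2\le Cd\,\big(nU+U^2\ell\log(e\kappa)\big)\le CdnU.\tag{7}$$

Condition on all variables with index outside $I$. We may assume $\lambda>0$. For $i\in I$, let $W_i=\lambda^{-1}\sum_ta_{it}Y_t$. The polynomial to be bounded is

$$\lambda\sum_{i\in I}f_i\,\langle u,W_iu\rangle,$$

where $u$ is now the frame of the $A_i$. The $W_i$ are independent, symmetrically distributed, and independent of the $f_i$. By Lemma 6(a), $\mathbb EW_i^{2q}\preceq(2q-1)!!\,I$.

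Write $W_i=W_i^{\le}+W_i^{>}$, where $W_i^{\le}$ keeps the eigenvalues of absolute value at most $\kappa^{1/4}$. We bound the two parts of the sum separately, leaving out the factor $\lambda$.

For the first part, separate two factors $\omega$ from $f_i$. Let $A_i'$ be the symmetric representation of the remaining product. Apply Lemma 8(b) to $H_i=A_i'\otimes W_i^{\le}$, with $V=CU/\kappa$ and $L=C\kappa^{1/4}U/\kappa$. The expected $\|\cdot\|_*$-norm of this part is at most

$$C\big(\sqrt{nU\ell}+\kappa^{1/4}U\ell\big).\tag{8}$$

The second part is represented by $\sum_{i\in I}A_i\otimes W_i^{>}$. Its terms are symmetrically distributed. Since $(W_i^>)^{2q}\preceq\kappa^{-1/2}W_i^{2q+2}$,

$$\mathbb E(A_i\otimes W_i^{>})^{2q}\preceq(CU)^{2q-1}\kappa^{-1/2}(2q+1)!!\,I .$$

The series $\sum_{q\ge1}(2q+1)!!/(2q)!$ converges. Hence, for $|\theta|\le1/(CU)$,

$$\mathbb E\exp(\theta A_i\otimes W_i^{>})\preceq\exp(C\theta^2U\kappa^{-1/2})\,I .$$

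Apply (F1) to the block-diagonal matrices with blocks $\pm A_i\otimes W_i^>$, and optimize over $\theta$. The expected norm is at most $C\big(\sqrt{nU\kappa^{-1/2}\log(2\nu)}+U\log(2\nu)\big)$. By (4), $\log(2\nu)\le C\ell\kappa^{1/4}$, so this is again bounded by (8).

By (5), $\kappa^{1/4}U\ell\le\sqrt{nU\ell}$. Combining (7) and (8), the off-diagonal term has expectation at most

$$C\sqrt{dnU}\cdot\sqrt{nU\ell}=CnU\sqrt{d\ell}\le CnN .$$

The proposition follows from (6) and Jensen's inequality. ∎

We now derive the three properties that replace the subset convexity and smoothness conditions of [1]. Let $z_1,\dots,z_m$ be independent standard normal variables, and let $[z]_T$ be $z$ clipped to $[-T,T]$. Given $c\in(0,1)$, fix $T\ge1$ such that

$$\mathbb E\Big|\prod_{k\le j}z_k-\prod_{k\le j}[z_k]_T\Big|\le\frac c4\qquad(j\le m).\tag{9}$$

Define

$$\psi_j(z)=\mathbb E\Big[\prod_{k\le j}[z_k]_T\ \Big|\ m^{-1/2}\sum_{k\le m}z_k=z\Big].$$

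Each $\psi_j$ is bounded and continuous.

**Proposition 10.** Fix $c,\eta\in(0,1)$. Suppose that $\ell$ and $n$ satisfy (2), with $C$ large enough in terms of $m$, $c$ and $\eta$. With probability $1-\delta$, the following hold for all $j\le m$, all unit vectors $v_0$, all $\tilde{\mathbb E}$, all $w$ and all $t$.

- **(P1)** The empirical law of the $\langle x_i,v_0\rangle$ is within Kolmogorov distance $\eta$ of $\mathcal N(0,1)$.
- **(P2)** $\ \frac1n\sum_i|\tilde{\mathbb E}\phi_{ij}|\le\|\tilde{\mathbb E}vv^T\|^{1/2}+c$.
- **(P3)** $\ \Big|\frac1n\sum_{i:\,r_i(w)\le t}\big(\phi_{ij}(v_0)-\psi_j(\langle x_i,v_0\rangle)\big)\Big|\le c$.

*Proof.* We use $O(m)$ events, each with failure probability $\delta/O(m)$. Property (P1) follows from (F4).

For (P2), write $\phi_{ij}=\chi P$, where $P=\prod_{k\le j}\langle g_{ik},v\rangle$ and $\chi$ is the product of the indicators and damping factors. When the indicators equal 1, each factor $v^TQv$ and its complement $1-v^TQv$ are sums of squares. By telescoping, $\chi$ and $1-\chi$ are always sums of squares of polynomials of degree at most $m\ell$.

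By rotation invariance, $\mathbb E(1-\chi)$ is constant on the sphere. Its value is at most $m\big(\Pr(\|g\|^2>4d)+\ell/(8d)\big)\le m/\kappa$, by Chebyshev's inequality. Also $\mathbb EP^2=1$. Cauchy–Schwarz with the weight $1-\chi$ gives

$$\mathbb E\big|\tilde{\mathbb E}(P-\phi_{ij})\big|\le\mathbb E\big[\tilde{\mathbb E}(1-\chi)\cdot\tilde{\mathbb E}P^2\big]^{1/2}\le\sqrt{m/\kappa}\le c/4,\tag{10}$$

where the last step uses $\ell\le d/C$.

For each coordinate $f$ of $v^{\otimes(j-1)}$, Cauchy–Schwarz gives $\|\tilde{\mathbb E}[vf]\|^2\le\|\tilde{\mathbb E}vv^T\|\,\tilde{\mathbb E}f^2$. Summing over the coordinates,

$$\mathbb E(\tilde{\mathbb E}P)^2=\|\tilde{\mathbb E}v^{\otimes j}\|_F^2\le\|\tilde{\mathbb E}vv^T\| .$$

Thus $\mathbb E|\tilde{\mathbb E}\phi_{ij}|\le\|\tilde{\mathbb E}vv^T\|^{1/2}+c/4$.

Regard $\tilde{\mathbb E}\phi_{ij}$ as a class of functions of $(g_{ik})_{k\le m}$, indexed by $\tilde{\mathbb E}$. These functions are bounded by $(8\kappa)^{m/2}$, by Lemma 7(a). Their second moments are at most $\tilde{\mathbb E}\,\mathbb E\phi_{ij}^2\le1$. Their Rademacher average is at most $C\sqrt{N/n}$, by Proposition 9. Since $N=\ell\kappa^{m/2}$, (F3) and (2) give (P2).

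For (P3), let $\phi^{\rm cl}_{ij}(v_0)=\prod_{k\le j}[\langle g_{ik},v_0\rangle]_T$. By (9) and (10), $\mathbb E|\phi_{ij}(v_0)-\phi_{ij}^{\rm cl}(v_0)|\le c/2$. Proposition 9 and (F4) bound the Rademacher average of these differences by $CT^m\sqrt{N/n}$. So (F3) gives

$$\sup_{v_0}\frac1n\sum_i|\phi_{ij}(v_0)-\phi^{\rm cl}_{ij}(v_0)|\le\frac{3c}4 .$$

Next, condition on $X$ and $y$. The variables $\mathbf 1\{r_i(w)\le t\}\,\phi_{ij}^{\rm cl}(v_0)$ are then independent over $i$, with means $\mathbf 1\{r_i(w)\le t\}\,\psi_j(\langle x_i,v_0\rangle)$. By (F4), their average is within $c/4$ of its mean, uniformly in $(w,t,v_0)$. Adding the two bounds gives (P3). ∎

## Appendix C. Proofs of the Theorems

**Lemma 11.** If $\alpha<\alpha_m$, there are $c,\eta\in(0,1)$ with the following property. Suppose that the law of $Z$ is within Kolmogorov distance $\eta$ of $\mathcal N(0,1)$, and that $\Pr(|Z-R|>\eta)\le\alpha+\eta$. Then $|\mathbb E[\mathbf 1\{R\le t\}\psi_j(Z)]|\ge3c$ for some $j\le m$ and $t\in\mathbb R$.

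*Proof.* Let $\mathcal C$ be the set of laws of $(Z,R)$ on $\mathbb R\times[-\infty,\infty]$ with $Z\sim\mathcal N(0,1)$ and $\Pr(Z=R)\ge1-\alpha$. It is tight and closed, hence weakly compact. On $\mathcal C$, define

$$\Phi=\max_{1\le j\le m}\ \sup_{t\in\mathbb R}\big|\mathbb E[\mathbf 1\{R\le t\}\,m^{-j/2}\mathrm{He}_j(Z)]\big| .$$

By right continuity, the supremum may be restricted to values $t$ that are not atoms of $R$. At such a $t$, the expectation passes to weak limits, because the law of $Z$ is fixed and so $\mathrm{He}_j(Z)$ is uniformly integrable. Hence $\Phi$ is lower semicontinuous.

Suppose that $\Phi=0$ for some law in $\mathcal C$. Since $\mathbb E\,\mathrm{He}_j(Z)=0$, it follows that $\mathbb E[\mathrm{He}_j(Z)\mid R]=0$ for $1\le j\le m$. Replacing infinite values of $R$ by 0 gives a pair that hides $m$ moments and has $\Pr(Z\ne R)\le\alpha$. This contradicts $\alpha<\alpha_m$. By compactness, $\Phi\ge4c$ on $\mathcal C$ for some $c\in(0,1)$.

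Define $T$ and $\psi_j$ from this $c$. Let $\Psi$ be the same functional with $\psi_j$ in place of $m^{-j/2}\mathrm{He}_j$. By (1) and (9), $\Psi\ge15c/4$ on $\mathcal C$. As the $\psi_j$ are bounded and continuous, $\Psi$ is lower semicontinuous on all laws on $\mathbb R\times[-\infty,\infty]$.

If no $\eta$ worked, there would be a sequence of laws satisfying the hypotheses with $\eta\to0$ and having $\Psi<3c$. This sequence is tight, and any limit point lies in $\mathcal C$ and has $\Psi\le3c$. This is a contradiction. ∎

We now fix the constants. Let $\Gamma=4/(\frac12-\alpha)$. Take $c$ and $\eta$ from Lemma 11, decreasing $\eta$ if needed so that $\eta\le1/(2\Gamma)$. Put $C_0=\eta^{-2}\ge4\Gamma^2$ and $\beta=c^2/(2\Gamma)$. Choose $J$ with $(1-\beta^2)^{J/2}\le1/(2\Gamma^2)$. The next two proofs work on the event of Proposition 10.

### Proof of Theorem 1

Let $\rho=\|w^*-w\|>C_0\sigma$ and $v_0=(w^*-w)/\rho$. For a uniformly random index $i$, put

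$$Z=\langle x_i,v_0\rangle,\qquad R=r_i(w)/\rho=Z+(b_i^*+\epsilon_i)/\rho .$$

By Markov's inequality, $\Pr(|Z-R|>\eta)\le\alpha+\sigma/(\eta\rho)\le\alpha+\eta$. By (P1), Lemma 11 applies. Together with (P3), it gives an order $j$, a threshold set $S$ and a sign such that

$$\pm\frac1n\sum_{i\in S}\phi_{ij}(v_0)\ge2c .$$

Evaluation at $v_0$ is therefore feasible for the corresponding program in TIDE.

Let $M$ be the minimizer of that program. Its constraint and (P2) give $2c\le\|M\|^{1/2}+c$, so $\|M\|\ge c^2$. The matrix $M$ is the point of least Frobenius norm in a convex set that contains $v_0v_0^T$. Hence

$$v_0^TMv_0\ge\|M\|_F^2\ge c^4 .$$

Since $M\succeq0$ and $\mathrm{tr}M=1$, the left side is a weighted average of $\langle e,v_0\rangle^2$ over the eigenbasis. Some eigenvector therefore has $|\langle e,v_0\rangle|\ge c^2$, and TIDE records both of its signs. ∎

### Proof of Theorem 2

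We first show that, for every $w$ and with $\rho=\|w-w^*\|$,

$$\rho/\Gamma-\Gamma\sigma\le\mathrm{med}(w)\le\Gamma(\rho+\sigma).\tag{11}$$

At most $n/\Gamma$ indices have $|\epsilon_i|>\Gamma\sigma$. By (P1), at most $2n/\Gamma$ indices have $|x_i^T(w-w^*)|<\rho/\Gamma$, and at most $2n/\Gamma$ have $|x_i^T(w-w^*)|>\Gamma\rho$. So each of the two bounds in (11) holds for $|r_i(w)|$ outside a set of at most $(\alpha+3/\Gamma)n<n/2$ indices. This proves (11).

Suppose that $\rho>C_0\sigma$. Then (11) gives $\rho/(2\Gamma)\le\mathrm{med}(w)\le2\Gamma\rho$. So the step length is $\beta\,\mathrm{med}(w)=s\rho$ with $c^2/(4\Gamma^2)\le s\le c^2$. For the direction $e$ of Theorem 1,

$$\|w+s\rho e-w^*\|^2\le\rho^2(1-2sc^2+s^2)\le\rho^2(1-sc^2)\le\rho^2(1-\beta^2).$$

Let $\rho_t=\|w^t-w^*\|$. Follow such steps from $w^t$ until $J$ steps have been taken or the error is at most $C_0\sigma$. This shows that $\mathcal W$ contains a point with error $\rho'\le\rho_t/(2\Gamma^2)+C_0\sigma$. Apply (11) to this point and to $w^{t+1}$, which minimizes $\mathrm{med}$:

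$$\rho_{t+1}\le\Gamma^2(\rho'+2\sigma)\le\rho_t/2+\Gamma^2(C_0+2)\sigma .$$

Induction on $t$ gives the error bound. Finally, $|\mathcal W|\le(4mnd+1)^J$, and each call to TIDE solves $O(mn)$ programs of size $(e\kappa)^{O(m\ell)}$. This gives the running time. ∎

### Proof of Theorem 3

*Lower bounds.* Let $K_s(r)=\sum_{j=0}^sh_j(r)^2$. For $\theta\ge0$, define

$$q_r(z)=K_s(r)^{-1/2}\sum_{j=0}^sh_j(r)h_j(z)\pm\theta\,h_{s+1}(z),$$

with the sign of $h_{s+1}(r)$, taken to be $+$ at its zeros. The polynomial $q_r^2-\theta^2h_{s+1}^2$ has Gaussian mean 1 and coefficients that are bounded in $r$. Its degree is at most $2s+1$, and at most $2s$ when $\theta=0$.

Suppose that $(Z,R)$ hides that many moments. Then $\mathbb Eq_R(Z)^2=1+\theta^2$, and so

$$\mathbb E\big[\mathbf 1\{Z=R\}\,u(Z)^2\big]\le1+\theta^2,\qquad u:=\sqrt{K_s}+\theta|h_{s+1}|.\tag{12}$$

For $\alpha_2$, take $s=1$ and $\theta=0$. Let $t$ satisfy $\Pr(|Z|\le t)=3/4$. If $\Pr(Z=R)\ge3/4$, the left side of (12) is at least

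$$\mathbb E[(1+Z^2)\mathbf 1\{|Z|\le t\}]=\tfrac32-2t\varphi(t)\ge\tfrac32-2\varphi(1)>1 .$$

Hence $\alpha_2\ge1/4$.

For $\alpha_3$, take $s=1$ and $\theta=2-\sqrt2$. Then $u(r)=\sqrt{1+r^2}+(\sqrt2-1)|r^2-1|\ge\sqrt2$, using concavity in $r^2$ on $[0,1]$. So $\Pr(Z=R)\le(7-4\sqrt2)/2<0.6716$, and $\alpha_3>0.328$.

For $\alpha_9$, take $s=4$ and $\theta=0.28$. Here

$$K_4(r)=\frac{15}8+\frac{r^4(r^4-8r^2+30)}{24},\qquad h_5(r)=\frac{r^5-10r^3+15r}{\sqrt{120}} .$$

The function $K_4$ increases with $|r|$. The function $h_5$ increases on $[0,2/3]$ and is concave on $[0,\sqrt3]$. We claim that

$$u(r)\ge\sqrt{15/8}+\theta\,h_5(\min\{|r|,2/3\}).\tag{13}$$

This is immediate for $|r|\le2/3$. For larger $|r|$, the right side is less than $1.56$. If $2/3\le|r|\le0.9$, then $K_4\ge2.09$ and $|h_5|\ge0.62$, so $u>1.6$. If $|r|\ge0.9$, then $K_4\ge2.53$, so $u>1.59$. This proves (13).

Suppose that $\Pr(Z=R)\ge1/2$, and take an event $A\subseteq\{Z=R\}$ of probability exactly $1/2$. The right side of (13) is nondecreasing in $|r|$, and $\Pr(|Z|\le2/3)<1/2$. Therefore

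$$\mathbb E[\mathbf 1_Au(Z)]\ge\tfrac12\sqrt{15/8}+2\theta\int_0^{2/3}h_5\varphi .$$

Since $(\mathrm{He}_4\varphi)'=-\mathrm{He}_5\varphi$,

$$2\int_0^{2/3}h_5\varphi=\frac{2}{\sqrt{120}}\Big(3\varphi(0)-\frac{43}{81}\varphi(2/3)\Big)>0.1875 .$$

Thus $\mathbb E[\mathbf 1_Au(Z)]>0.737$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_Au(Z)^2]>2(0.737)^2>1.086$. This contradicts (12), because $1+\theta^2=1.0784$. Hence $\alpha_9\ge1/2$.

*Upper bound on $\alpha_2$.* We construct measures $\mu_r$ on $\{|z|>1\}$, for $|r|<1$, with two properties:

- $\int(z,\,z^2-1)\,d\mu_r=(-r,\,1-r^2)$;
- $\int_{-1}^1\mu_r\,\varphi(r)\,dr$ is the Gaussian measure restricted to $\{|z|>1\}$.

Then the law $\int_{-1}^1(\delta_r+\mu_r)\otimes\delta_r\,\varphi(r)\,dr$ hides two moments. It has $\Pr(Z\ne R)=\Pr(|Z|>1)<0.318$.

For $1/2\le|r|<1$, take $\mu_r=r^2\delta_{-1/r}$. These measures use the density $z^{-4}\varphi(1/z)$ on $1<|z|\le2$. This density is at most $\varphi(z)$, because $\sinh t\le2t$ for $t=2\log|z|\in[0,\log4]$.

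Let $\mu^+$ and $\mu^-$ be the unused parts of the two Gaussian tails. Direct integration gives $\int(z,z^2-1)\,d\mu^\pm=(\pm a,b)$, where $a=2\varphi(1)-\varphi(1/2)$ and $b=\varphi(1/2)/2$. For $|r|<1/2$, take

$$\mu_r=\frac12\Big(\frac{1-r^2}b-\frac ra\Big)\mu^++\frac12\Big(\frac{1-r^2}b+\frac ra\Big)\mu^- .$$

The coefficients are nonnegative, since $a/b=4e^{-3/8}-2>2/3\ge|r|/(1-r^2)$. The first property is immediate. The second holds because $\int_{-1/2}^{1/2}(1-r^2)\varphi(r)\,dr=2b$. ∎

### Proof of Theorem 5

(a) Declare $\mathbb P$ if $\|\hat w\|\ge1/2$ and at least $n/3$ residuals satisfy $|r_i(\hat w)|\le0.1$.

Under $\mathbb Q$, each fixed $w$ with $\|w\|\ge1/2$ has $\Pr(|r_i(w)|\le0.1)\le0.16$. By (F4), with probability $1-e^{-\Omega(n)}$ no such $w$ passes the test.

Under $\mathbb P$, with probability $1-e^{-\Omega(n)}$, more than $n/2$ responses are uncorrupted. By (F4), with probability of the same order, every $w$ within distance $0.01$ of $w^*$ has $|x_i^T(w-w^*)|>0.1$ for at most $n/10$ indices. An accurate estimate then passes the test.

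(b) Let $\zeta_j(y)=\mathbb E[h_j(Z)\mid R=y]$. Then $\mathbb E\zeta_j(R)^2\le1$, and $\zeta_j=0$ for $1\le j<m$. For a unit vector $w$, define

$$L_w=\sum_{j_1+\dots+j_n\le\ell}\ \prod_{i=1}^n\zeta_{j_i}(y_i)\,h_{j_i}(x_i^Tw).$$

The vector $y$ has the same law under $\mathbb Q$ as under $\mathbb P$ given $w^*=w$. Expanding $f$ in a Hermite basis adapted to $w$ therefore gives $\mathbb E_{\mathbb P}[f\mid w^*=w]=\mathbb E_{\mathbb Q}[fL_w]$. By Cauchy–Schwarz, it suffices to bound $\mathbb E_{\mathbb Q}(\mathbb E_wL_w-1)^2$. Hermite orthogonality gives

$$\mathbb E_{\mathbb Q}(\mathbb E_wL_w-1)^2\le\sum_{q=m}^{\ell}n_q\,\mathbb E\langle w,w'\rangle^q .$$

Here $w$ and $w'$ are independent uniform unit vectors, and $n_q$ counts the tuples $(j_i)$ with sum $q$ whose nonzero entries are all at least $m$.

Such a tuple has at most $q/m$ nonzero entries, so

$$n_q\le2^q\sum_{s\le q/m}\binom ns\le2^q(emn/q)^{q/m}.$$

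Also $0\le\mathbb E\langle w,w'\rangle^q\le(q/d)^{q/2}$. Since $m\ge2$ and $q\le\ell$, the $q$-th term is at most $(2^mem\varrho)^{q/m}$. When $2^mem\varrho\le2^{-m}$, these terms sum to at most $2^{m+1}em\varrho$. ∎
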